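# Hardest Mixtures by the Parallelogram Law: A Short Proof of the Minimax Theorem for DRO in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that serves several groups is often judged by its loss on the worst one. Thudi and Maddison showed that, over bounded functions, this worst-case loss is minimized by a best fit to the hardest mixture of the groups. The standard proofs of such a statement have two parts: a minimax theorem identifies the optimal value, and an existence argument supplies a function attaining it. Here we do both with one application of the parallelogram law. The proof takes about half a page, and beyond algebra it uses only Cauchy–Schwarz, monotone convergence and Fatou's lemma. It needs no minimax theorem, separating hyperplane, compactness or weak topology. It also covers infinitely many groups and unbounded losses, such as cross-entropy without clipping.

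## 1 Introduction

Predictors are routinely trained once and then used on several data distributions. Distributionally robust optimization (DRO) asks for the predictor whose largest expected loss over these distributions is smallest. With finitely many distributions this is group DRO (Sagawa et al., 2020).

Thudi and Maddison (2025) reduce this problem to choosing a data mixture. Their main theorem says that, over bounded functions, some minimizer for the mixture with the highest Bayes error also solves group DRO. This is the basis of their MixMax method.

Their proof takes the equality of the min-max and max-min values from the Kneser–Fan theorem, as stated by Sion (1958, Theorem 4.2). It also needs a DRO solution to exist, which a remark attributes to continuity of the worst-case loss. The ball of bounded functions is generally not norm compact, so this step needs a further argument, usually weak compactness together with Mazur's theorem. A complete proof along these lines therefore rests on two separate bodies of theory.

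We show that one elementary argument can replace both. We add a squared norm to the weighted excess losses and let the weights range over all nonnegative vectors, without normalizing them. Near-minimizers for nearly optimal weights then converge, by the parallelogram law. A small extra weight on any one group controls that group's loss and leaves the limit unchanged. Hence the limit is good for every group.

This paper provides:

1. A self-contained proof of Theorem 3.1 of Thudi and Maddison, including the existence of the DRO solution.
2. The same conclusion, by the same proof, without assuming finitely many distributions or a bounded loss.

## 2 Preliminaries

Let $\mathcal X$ carry a $\sigma$-finite measure $dx$, and let $\mathcal Y$ be a subset of a Euclidean space. Let $P$ be a nonempty set of probability distributions on $\mathcal X\times\mathcal Y$ whose $\mathcal X$-marginals are absolutely continuous with respect to $dx$. We write $\mathrm{Conv}(P)$ for their finite mixtures.

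Let $\mathcal O\subset\mathbb R^m$ be closed and convex. Our model class is the ball $B_{L^\infty(\mathcal X,\mathcal O)}(r)$, assumed nonempty. Choosing representatives, we write it as
$$\mathcal F=\{f:\mathcal X\to\mathcal O\cap[-r,r]^m \text{ measurable}\}.$$
For a measurable loss $\mathcal L:\mathcal O\times\mathcal Y\to[0,\infty]$, define the risk and the highest Bayes error by
$$R_p(f)=\int\mathcal L(f(x),y)\,dp(x,y),\qquad v=\sup_{p\in \mathrm{Conv}(P)}\ \inf_{f\in\mathcal F}R_p(f).$$
A mixture attaining $v$ is called *hardest*. The objective is
$$\inf_{f\in\mathcal F}\ \sup_{p\in P}R_p(f).\tag{DRO}$$

Fix a probability measure $\mu$ with the same null sets as $dx$. For instance, partition $\mathcal X$ into sets $X_1,X_2,\dots$ of finite measure, use the density $2^{-k}/(1+dx(X_k))$ on $X_k$, and normalize. We put $\|f\|^2=\int|f|^2\,d\mu$, where $|\cdot|$ is the Euclidean norm. Thus $\|f\|^2\le mr^2$ on $\mathcal F$.

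## 3 One Function Meets the Highest Bayes Error on Every Group

No function has worst-case risk below $v$, since its risk on a mixture is an average of its risks on the groups. The task is therefore to find one function whose risk is at most $v$ on every group. Section 4 describes the construction, and Appendix A.1 contains the whole proof.

**Theorem 3.1 (DRO by data mixing).** *In the setting of Section 2, suppose $\mathcal L(\cdot,y)$ is convex and lower semicontinuous for every $y$. Then there is $f^*\in\mathcal F$ such that*
$$R_p(f^*)\le v\qquad\text{for all }p\in P.$$
*This $f^*$ attains (DRO), whose value is $v$. If $p_\lambda$ is a hardest mixture, then $f^*$ also minimizes $R_{p_\lambda}$ over $\mathcal F$.*

Theorem 3.1 of Thudi and Maddison is the case where $P$ is finite and $\mathcal L$ is bounded and continuous in both arguments. Such a loss is jointly measurable. Their losses are nonnegative, and in any case a bounded loss becomes nonnegative after adding a constant.

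### 3.1 Fitting the Hardest Mixture

When the minimizer for a hardest mixture is unique up to $dx$-null sets, it must be $f^*$. This recovers their Corollary 3.2. To apply it to cross-entropy, they keep all label probabilities above some $\epsilon>0$, and they leave the removal of such assumptions to future work. Theorem 3.1 makes this restriction unnecessary.

**Corollary 3.2 (Cross-entropy without clipping).** *Let $\mathcal Y=\{1,\dots,m\}$, let $\mathcal O$ be the probability simplex, let $r=1$, and let $\mathcal L(o,y)=-\log o_y$. Suppose $p_\lambda$ is a hardest mixture, and the $\mathcal X$-marginal of every $p\in P$ is absolutely continuous with respect to that of $p_\lambda$. Then $f_\lambda(x)=p_\lambda(\cdot\mid x)$ attains (DRO).*

*Proof.* For $f\in\mathcal F$ we have
$$R_{p_\lambda}(f)=R_{p_\lambda}(f_\lambda)+\int \mathrm{KL}\big(f_\lambda(x)\,\|\,f(x)\big)\,dp_\lambda,$$
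and $R_{p_\lambda}(f_\lambda)\le\log m$. So the minimizer $f^*$ equals $f_\lambda$ almost surely under $p_\lambda$, and hence under every $p\in P$. The two functions therefore have the same risks. ∎

The condition on marginals holds, for example, if there is no covariate shift or if every group has positive weight.

## 4 The Construction

For weights $w_p\ge0$, finitely many of them nonzero, consider
$$H_w(f)=\|f\|^2+\sum_p w_p\,\big(R_p(f)-v\big).$$
The proof uses three properties of these functions.

**Their Infima Are Bounded.** By the definition of $v$, the weighted sum has infimum at most $0$, however large the weights are. So $S=\sup_w\inf_f H_w(f)$ is finite.

**Nearly Optimal Weights Share a Near-Minimizer.** Take two weight vectors whose infima are close to $S$. Average them and add a little weight to a group $p$. The new infimum is still at most $S$. A near-minimizer of the new function must then nearly minimize both original functions, and its risk on $p$ cannot be much above $v$.

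**Near-Minimizers Are Close.** By the parallelogram law, any two near-minimizers of the same $H_w$ are close, with a bound independent of $w$. So the functions obtained for different groups all approach one limit.

### 4.1 Comparing the Ingredients

The table lists what each route needs for the full theorem with finite $P$. Every route also uses basic integration theory to pass to a limit in the risk.

| Route | Equality of the two values | Existence of the predictor |
|---|---|---|
| Thudi and Maddison, completed | Kneser–Fan theorem, compactness of $\mathrm{Conv}(P)$ | Weak compactness, Mazur's theorem |
| Minimax with $\mathcal F$ as the compact side | Kneser–Fan or Sion, weak compactness, Mazur's theorem | Same step |
| Most elementary earlier route we know | Separation in $\mathbb R^P$, or a regret bound | Parallelogram law on nested sublevel sets |
| This paper | Parallelogram law | Same step |

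The first two routes are brief only while the theorems they quote are left unproved. The third can be written out in full, but it consists of two independent arguments. Our proof uses only the tools of that route's existence argument, and has no separate duality argument.

### 4.2 Illustrating the Construction

Let $\mathcal X$ be a single point, with $\mathcal O=[0,1]$, $r=1$ and $\mathcal Y=\{0,1\}$. A predictor is then a number $o$.

First take the loss $|o-y|$ and two groups, with $y=0$ and $y=1$ respectively. The hardest mixture is balanced and $v=\frac12$. Every $o$ is optimal for this mixture, but only $o=\frac12$ solves (DRO). Here
$$H_w(o)=o^2+(w_0-w_1)\big(o-\tfrac12\big).$$
Its infimum is largest when $w_1-w_0=1$, where $H_w(o)=(o-\frac12)^2+\frac14$. So the construction selects the right minimizer, which the hardest mixture alone does not do.

Next take the loss $(o-y)^2$ and one group, with $y=1$. Then $v=0$, and $H_w(o)=o^2+w(1-o)^2$ has minimum value $w/(1+w)$, attained at $o=w/(1+w)$. The supremum $S=1$ is not attained, but the minimizers converge to the solution $o=1$. This is why the proof uses a sequence of weights.

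## 5 Related Work

**Minimax Theorems.** Theorem 3.1 can be deduced from the classical theory of Kneser (1952), Fan (1953) and Sion (1958), together with weak compactness. Short proofs in that theory use separation (Borwein and Zhuang, 1986), connectedness of level sets (Komiya, 1988), or multiplicative weights (Freund and Schapire, 1999). Closest to our aim is the work of Granas and Lassonde (1995), who develop convex intersection and minimax principles from completeness in place of weak topology. Their route also passes through a convex form of the Knaster–Kuratowski–Mazurkiewicz theorem; see also Ben-El-Mechaiekh (2015). Our proof has no corresponding finite-intersection step.

**Maximum Entropy and Data Mixing.** Grünwald and Dawid (2004) study the duality between highest Bayes error and robust decisions for general losses. The closest precedents for our method are Kemperman (1974), on channel capacity, and Topsøe (1979), on maximum entropy. They follow a maximizing sequence, show that the associated distributions converge, and perturb the sequence to prove that the limit is optimal. We borrow this plan. Their convergence comes from identities for logarithmic loss, which a general convex loss does not satisfy.

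**Quadratic Regularization.** Our use of the parallelogram law comes from the usual proof of the Hilbert projection theorem. Adding a vanishing quadratic term is also a classical step in minimax proofs, where it is combined with weak compactness (Ekeland and Temam, 1976, Chapter VI). Finally, $H_w$ is the ordinary Lagrangian for minimizing $\|f\|^2$ subject to $R_p(f)\le v$. Recovering primal solutions from a strongly convex Lagrangian is standard when the constraints are known to be feasible. Here feasibility is the statement being proved. Our contribution is to combine these ideas so that one estimate gives both duality and existence. We know of no earlier proof arranged in this way.

## 6 Conclusion

We proved that DRO over bounded functions is solved by a minimizer for the hardest data mixture, by constructing that minimizer as an almost-everywhere limit. One use of the parallelogram law replaced both the minimax theorem and the separate existence argument. Neither finiteness of $P$ nor an upper bound on the loss was needed.

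**Limitations.** The construction uses $v$ and nearly optimal weights, so it is not a training algorithm. It needs convexity, and does not recover the quasiconvex case of Sion's theorem. For infinite $P$ a hardest mixture may fail to exist, although $f^*$ still exists and attains (DRO).

## References

- H. Ben-El-Mechaiekh. Intersection theorems for closed convex sets and applications. arXiv:1501.05813, 2015.
- J. M. Borwein and D. Zhuang. On Fan's minimax theorem. *Mathematical Programming* 34:232–234, 1986.
- I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.
- K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences* 39:42–47, 1953.
- Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29:79–103, 1999.
- A. Granas and M. Lassonde. Some elementary general principles of convex analysis. *Topological Methods in Nonlinear Analysis* 5:23–37, 1995.
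- P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* 32:1367–1433, 2004.
- J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae (Proceedings)* 77:101–115, 1974.
- H. Kneser. Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences* 234:2418–2420, 1952.
- H. Komiya. Elementary proof for Sion's minimax theorem. *Kodai Mathematical Journal* 11:5–7, 1988.
- S. Sagawa, P. W. Koh, T. B. Hashimoto and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8:171–176, 1958.
- A. Thudi and C. J. Maddison. MixMax: Distributional robustness in function space via optimal data mixtures. *ICLR*, 2025. arXiv:2406.01477. We refer throughout to the revised arXiv version, which replaces the conference proof.
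- F. Topsøe. Information theoretical optimization techniques. *Kybernetika* 15:8–27, 1979.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

*Proof.* We first construct $f^*$ with $R_p(f^*)\le v$ for all $p\in P$. If $v=\infty$, any element of $\mathcal F$ will do, so assume $v<\infty$.

**Choosing the weights.** For finitely supported $w:P\to[0,\infty)$, put
$$H_w(f)=\|f\|^2+\sum_{p:\,w_p>0}w_p\big(R_p(f)-v\big),\qquad S=\sup_w\inf_{f\in\mathcal F}H_w(f).$$
The sum is either empty or a positive multiple of $R_{\bar p}-v$ for some $\bar p\in\mathrm{Conv}(P)$, so its infimum is at most $0$. Hence $S\le mr^2$, while $w=0$ gives $S\ge0$. For each $n\ge1$, choose a function $h_n$ of the form $H_w$ with $h_n\ge S-4^{-n}$ on $\mathcal F$.

**Choosing the predictors.** For $p\in P$, the function $\frac12\big(h_n+h_{n+1}+2^{-n}(R_p-v)\big)$ is again of the form $H_w$, so its infimum is at most $S$. Thus some $f_n^p\in\mathcal F$ satisfies
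$$\big[h_n(f_n^p)-S\big]+\big[h_{n+1}(f_n^p)-S\big]+2^{-n}\big[R_p(f_n^p)-v\big]\le4^{-n}.$$
The first two terms are each at least $-4^{-n}$, and the third is at least $-2^{-n}v$. Bounding any two of them from below, and using $2\cdot4^{-n}\le2^{-n}$, we get
$$R_p(f_n^p)\le v+3\cdot2^{-n},\tag{1}$$
$$h_n(f_n^p),\ h_{n+1}(f_n^p)\ \le\ S+(v+1)2^{-n}.\tag{2}$$

**Applying the parallelogram law.** Let $p,q\in P$, and write $f=f_n^p$ and $g=f_{n+1}^q$. By (2), $h_{n+1}$ is at most $S+(v+1)2^{-n}$ at both $f$ and $g$. At their midpoint, which lies in $\mathcal F$, it is at least $S-4^{-n}$. Since $h_{n+1}-\|\cdot\|^2$ is convex,
$$
\begin{aligned}
\tfrac12\|f-g\|^2&=\|f\|^2+\|g\|^2-2\big\|\tfrac{f+g}2\big\|^2\\
&\le h_{n+1}(f)+h_{n+1}(g)-2h_{n+1}\big(\tfrac{f+g}2\big)\ \le\ (2v+3)\,2^{-n}.
\end{aligned}
$$

**Passing to the limit.** Monotone convergence and Cauchy–Schwarz now give
$$\int\sum_n\big|f_n^p-f_{n+1}^q\big|\,d\mu\ \le\ \sum_n\big\|f_n^p-f_{n+1}^q\big\|<\infty,$$
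so the series under the integral converges $\mu$-a.e.

Fix $q$. Taking $p=q$ shows that $f_n^q$ converges $\mu$-a.e. to some $f^*$. We may take $f^*\in\mathcal F$, because $\mathcal O\cap[-r,r]^m$ is closed. For any $p\in P$ the terms of the series tend to zero, so $f_n^p\to f^*$ $\mu$-a.e., and hence $p$-almost surely. Lower semicontinuity of the loss, Fatou's lemma and (1) yield
$$R_p(f^*)\le\liminf_n R_p(f_n^p)\le v.$$

**Concluding.** For every $g\in\mathcal F$ and $\bar p\in\mathrm{Conv}(P)$, we have $\sup_{p\in P}R_p(g)\ge R_{\bar p}(g)\ge\inf_{\mathcal F}R_{\bar p}$. So (DRO) is at least $v$, and $f^*$ attains it. If $p_\lambda$ is a hardest mixture, then averaging the bounds $R_p(f^*)\le v$ gives
$$R_{p_\lambda}(f^*)\le v=\inf_{f\in\mathcal F}R_{p_\lambda}(f).$$
Hence $f^*$ minimizes $R_{p_\lambda}$. ∎

**Remark on Null Sets.** The function $f^*$ is defined from the single sequence $(f_n^q)_n$. The null set on which $f_n^p$ fails to converge to it may depend on $p$. Each inequality $R_p(f^*)\le v$ is proved separately, so no union of these sets is taken, and $P$ may be uncountable.

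**Remark on the Model Class.** The proof uses only that $\mathcal F$ is nonempty, convex, bounded in $\|\cdot\|$, and closed under almost-everywhere limits. The theorem therefore holds for any class of measurable $\mathcal O$-valued functions with these properties.
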